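# A Short Proof of the Sample Complexity of Learning Time-Varying Coverage Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-varying coverage functions describe how the reach of a set of items grows with time. Du, Liang, Balcan and Song showed that they can be learned from counting processes by maximizing a likelihood over random features. We give a short, elementary proof of their sample complexity theorem for the same estimator. The proof compares the estimator with its midpoint to a fixed hypothesis, which makes chaining, peeling and the analysis of the likelihood gap unnecessary. It also improves the number of features from $\tilde O(\epsilon^{-5/2})$ to $\tilde O(\epsilon^{-2})$ and the number of samples from $\tilde O(\epsilon^{-7/2})$ to $\tilde O(\epsilon^{-3})$, and it needs no lower bound on the intensity.

## 1 Introduction

The number of people reached by a group of sources in a social network is a coverage function of the group, and it increases as the diffusion unfolds. Du et al. [1] model such a function as the cumulative intensity of a counting process and fit it by a nonnegative combination of random kernel functions. Their main result [1, Theorem 4] bounds the number of features and samples with which an approximate maximum likelihood estimator (MLE) attains squared error $\epsilon$.

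Their proof, the only one we know of, is long. It bounds a Hellinger distance by a martingale plus the likelihood gap between the truth and the best hypothesis. The martingale requires a two-metric covering dimension, higher order variation processes, chaining and peeling. The gap requires another martingale inequality and a positive lower bound on the hypotheses. Replacing chaining by a single finite cover would still leave the gap to be bounded. The recent oracle inequality of Yara and Terada [2] for Poisson intensities has similar ingredients: bracketing integrals, peeling, and a hypothesis that dominates the truth up to a constant.

We never evaluate the likelihood of the truth. The hypothesis class is convex, so the estimator nearly beats its own midpoint with any fixed hypothesis. In this comparison each event contributes a factor in $[0,2]$, and the expectation of the product has an explicit bound. Markov's inequality on one grid of weights then controls the estimator. The only concentration results we quote are the Chernoff and Hoeffding bounds.

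The ingredients have precedents. The midpoint comparison for convex classes of densities is used by van de Geer [3] and, under misspecification, by Patilea [4], in both cases together with empirical process theory. Baraud and Birgé [5] obtain robustness of the MLE on convex classes through $\rho$-estimation, and Suresh [6] builds a robust test from the ratio $(p-q)/(p+q)$. Union bounds over likelihood ratios and upper brackets are classical [7, 8]. Our fixed hypothesis is the importance-weighted average of [1, 9], and Lemma 4 uses a device from convex aggregation [10]. Our contribution is to combine these into a direct proof.

## 2 Coverage Functions and Observations

**Definition.** Let $\mathcal V$ be a finite set of items. Each $s\in\mathcal V$ covers a subset $\mathcal U_s(t)$ of a probability space, which increases with $t\ge0$. For a constant $Z>0$ and $\mathcal S\subseteq\mathcal V$, put
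$$f(\mathcal S,t)=Z\cdot\mathbb P\Big(\bigcup_{s\in\mathcal S}\mathcal U_s(t)\Big).$$
As in [1], $f$ and its time derivative $a$ are smooth for $t\ge0$, and $f(\mathcal S,0)=0$.

**Representation.** Let $\tau_s\in[0,\infty]$ be the time at which $s$ first covers a random point. Write $\mathbb Q$ for the law of $\boldsymbol\tau=(\tau_s)_{s\in\mathcal V}$ and set $\theta(\mathcal S,\boldsymbol\tau)=\min_{s\in\mathcal S}\tau_s$. By the definition and the continuity of $f$, we have $f(\mathcal S,t)=Z\,\mathbb Q(\theta(\mathcal S,\boldsymbol\tau)\le t)$. So $a(\mathcal S,\cdot)/Z$ is the density of $\theta(\mathcal S,\boldsymbol\tau)$ at finite times.

**Observations.** The data are $m$ i.i.d. pairs $(\mathcal S_i,N_i)$. Given $\mathcal S_i$, the counting process $N_i$ has unit jumps, and $M_i(t)=N_i(t)-f(\mathcal S_i,t)$ is a local martingale on $[0,T]$. For functions of $(\mathcal S,t)$ define
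$$\langle h\rangle=\frac1m\sum_{i=1}^m\int_0^Th(\mathcal S_i,t)\,dt,\qquad \Delta(g,h)=\Big\langle\frac{(g-h)^2}{g+h}\Big\rangle\quad(g,h\ge0),$$
with $0/0=0$. The quantity $\Delta$ is the empirical triangular discrimination.

## 3 Parametrization

We use the following parts of the assumptions of [1].

- (A1) $a$ is smooth, and $0\le a\le a_{\max}$ on $[0,T]$.
- (A2) A known distribution $\mathbb Q'$ satisfies $1/C\le d\mathbb Q/d\mathbb Q'\le C$.

Throughout, $B=CZ\ge Z$.

**Kernel Smoothing.** Let $k\le\kappa$ be a probability density with mean zero and variance $\sigma_k^2$. For a bandwidth $\sigma$, let $K(t)=k(t/\sigma)/\sigma$, with $K(-\infty)=0$. The smoothed intensity and its bias are
$$a^K(\mathcal S,t)=Z\,\mathbb E_{\boldsymbol\tau\sim\mathbb Q}K(t-\theta(\mathcal S,\boldsymbol\tau)),\qquad \beta=\max_{\mathcal S}\int_0^T|a^K-a|\,dt .$$

**Lemma 1.** *(i) Let $L$ bound $|a|$ and $|\dot a|$ on $[0,T+1]$. Then $\beta\le L(T+1)\sigma_k\sigma+2Z\sigma_k^2\sigma^2$.*

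*(ii) Suppose instead that negative change points are allowed, that the density $a/Z$ of $\theta$ satisfies $|\ddot a|\le L$ on all of $\mathbb R$, and that $f=\int_0^ta$. Then $\beta\le LT\sigma_k^2\sigma^2/2$.*

Case (i) is the model of Section 2, where smoothness makes $L$ finite. The second order bias estimate quoted in [1] implicitly needs smoothness across the endpoints, as in case (ii). Indeed, in case (i) a symmetric kernel gives $a^K(\mathcal S,0)\to a(\mathcal S,0)/2$ as $\sigma\to0$. We prove the theorem in both cases.

**Random Features.** Draw $\boldsymbol\tau_1,\dots,\boldsymbol\tau_W$ i.i.d. from $\mathbb Q'$, independently of the data, and let $\phi_j(\mathcal S,t)=K(t-\theta(\mathcal S,\boldsymbol\tau_j))$. Then $0\le\phi_j\le\kappa/\sigma$ and $\int_0^T\phi_j\,dt\le1$. The hypothesis class is the convex set
$$\mathcal A=\Big\{\sum_{j=1}^Ww_j\phi_j:\ \boldsymbol w\ge0,\ Z/C\le\|\boldsymbol w\|_1\le B\Big\}.$$
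By (A2) it contains
$$b=\frac ZW\sum_{j=1}^W\frac{d\mathbb Q}{d\mathbb Q'}(\boldsymbol\tau_j)\,\phi_j ,$$
whose expectation is $a^K$. Fix $\delta\in(0,1)$.

**Lemma 2.** *For fixed $\mathcal S_1,\dots,\mathcal S_m$, with probability at least $1-\delta/3$ over the features,*
$$\Delta(a^K,b)\le\frac{4B\kappa T}{\sigma W}\log\frac9\delta .$$

## 4 Sample Complexity

The log-likelihood of an intensity $g$ is
$$\ell(g)=\sum_{i=1}^m\int_0^T\log g(\mathcal S_i,t)\,dN_i(t)-m\langle g\rangle .$$
We call $\hat a\in\mathcal A$ an *$\epsilon_\ell$-MLE* if $\ell(\hat a)\ge\max_{\mathcal A}\ell-\epsilon_\ell$, and we set $\hat f(\mathcal S,t)=\int_0^t\hat a(\mathcal S,s)\,ds$. The analysis in [1] takes all hypotheses to be strictly positive. We also allow zeros, with the convention that an event at which every feature vanishes is omitted from $\ell$. Since $b$ has positive weights, $\ell(b)$ is always finite.

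This section states the two remaining steps and the result. All proofs are in the appendices. We collect the logarithmic factors in
$$\lambda=\log\frac{9n(W+1)^2(mB+2)}{\delta},\qquad n=\Big\lceil T\sqrt m\Big(\frac{a_{\max}}B+\frac\kappa\sigma\Big)\Big\rceil .$$
The main step shows that $\hat a$ is close to $b$ on the training sets.

**Lemma 3.** *Given the features and $\mathcal S_1,\dots,\mathcal S_m$, with probability at least $1-\delta/3$, every $\epsilon_\ell$-MLE satisfies*
$$\Delta(\hat a,b)\le4\beta+12\,\Delta(a^K,b)+\frac{9(\lambda W+\epsilon_\ell)}m .$$

The second step passes from the training sets to a fresh set. It must hold uniformly over $\mathcal A$, because $\hat a$ depends on the data.

**Lemma 4.** *Given the features, with probability at least $1-\delta/3$, the following holds for all $g\in\mathcal A$ and $t\in[0,T]$. With $e_g(\mathcal S,t)=\int_0^tg(\mathcal S,s)\,ds-f(\mathcal S,t)$,*
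$$\mathbb E_{\mathcal S}\,e_g(\mathcal S,t)^2\le\frac1m\sum_{i=1}^me_g(\mathcal S_i,t)^2+6B^2\sqrt{\lambda/m}.$$

The Cauchy–Schwarz inequality joins Lemmas 2–4 into a bound that is valid for all values of the parameters.

**Theorem 5.** *With probability at least $1-\delta$ over the features and the data, every $\epsilon_\ell$-MLE satisfies*
$$\sup_{0\le t\le T}\mathbb E_{\mathcal S}\big[\hat f(\mathcal S,t)-f(\mathcal S,t)\big]^2\le30B\beta+\frac{312B^2\kappa T}{\sigma W}\log\frac9\delta+\frac{54B(\lambda W+\epsilon_\ell)}m+6B^2\sqrt{\frac\lambda m}.\tag{1}$$

To state the theorem of Du et al., we follow them in treating $C$, the kernel and the bounds on $a$ and its derivatives as constants. The asymptotic notation refers to the range $Z,T,ZT/\epsilon\ge1$. A fixed $Z$ or $T$ below one affects only the constants. Let $\rho=BT/\epsilon$, and let $c$ be a sufficiently small constant.

**Corollary 6** (Theorem 4 of [1]). *Take $\sigma=c\min\{1/\rho,\sqrt\epsilon/B\}$. Then*
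$$W=\tilde O\Big(Z^2\Big[\Big(\frac{ZT}\epsilon\Big)^{5/2}+\Big(\frac{ZT}{\epsilon a_{\min}}\Big)^{5/4}\Big]\Big),\qquad m=\tilde O\Big(\frac{ZT}\epsilon[W+\epsilon_\ell]\Big)$$
*suffice to ensure that, with probability at least $1-\delta$,*
$$\mathbb E_{\mathcal S}\big[\hat f(\mathcal S,t)-f(\mathcal S,t)\big]^2\le\epsilon\quad\text{for all }0\le t\le T.$$
*Here $a_{\min}$ is the lower bound on $a$ assumed in [1]. In case (ii) of Lemma 1, the same holds for the bandwidth $\sigma=c\min\{\rho^{-1/2},(a_{\min}/(\rho T))^{1/4}\}$ used in the proof in [1]. The conclusion also holds with probability $1-\delta$ over the features alone, when the error is averaged over the training data.*

Theorem 5 gives more than the corollary. For $\epsilon\le1$ the first bandwidth equals $c/\rho$, and (1) is at most $\epsilon$ already for
$$W=\tilde O(Z\rho^2),\qquad m=\tilde O(Z\rho^3+\rho\,\epsilon_\ell).$$
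Both exponents of $1/\epsilon$ are smaller by $1/2$, and $a_{\min}$ does not appear.

## 5 Conclusions

The sample complexity of learning time-varying coverage functions follows from two properties of the hypothesis class. It is convex, so the estimator can be compared with a midpoint. Its features are nonnegative, so rounding the weights upward loses almost nothing in that comparison. These two facts replace the martingale empirical process theory in the original analysis.

## A Approximation Error

*Proof of Lemma 1.* Fix $\mathcal S$. We have $a^K(t)=\int k(u)\,a(t-\sigma u)\,du$, where in case (i) $a$ is zero at negative times.

(i) Let $\omega(h)=\int_0^T|a(t-h)-a(t)|\,dt$. If $|h|\le1$, the integrand is at most $L|h|$ where $t\ge h$. It is at most $L$ on the remaining interval, which has length at most $|h|$. If $|h|>1$, then $\omega(h)\le2Z$. Hence $\omega(h)\le L(T+1)|h|+2Zh^2$ for all $h$. Set $h=\sigma u$ and integrate against $k(u)$.

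(ii) Taylor's theorem gives $|a(t-\sigma u)-a(t)+\sigma u\,\dot a(t)|\le L\sigma^2u^2/2$. Integrate against $k(u)$, which has mean zero, and then over $t$. $\square$

We use the Chernoff bounds in the following form [11, Theorem 2.3]. If $X$ is a sum of independent $[0,1]$-valued variables and $\mu=\mathbb EX>0$, then for $r\ge0$,
$$\Pr[X\ge\mu+r]\le e^{-r^2/(2\mu+r)},\qquad\Pr[X\le\mu-r]\le e^{-r^2/(2\mu)}.$$

*Proof of Lemma 2.* Let $q=\sigma W/(B\kappa)$. At a fixed $(\mathcal S,t)$, the variable $X=qb$ is such a sum, with mean $\mu=qa^K$. Put $Y=(X-\mu)^2/(X+\mu)$, which vanishes almost surely if $\mu=0$.

If $Y\ge y>0$, then either $X\ge\mu+r$, where $r>0$ solves $r^2/(2\mu+r)=y$, or $X\le\mu-\sqrt{\mu y}$. So $\Pr[Y\ge y]\le2e^{-y/2}$, and
$$\mathbb Ee^{Y/4}\le1+\int_0^\infty\tfrac14e^{y/4}\cdot2e^{-y/2}\,dy=3 .$$
Since $\langle\cdot\rangle/T$ is an average, Jensen's inequality gives $\mathbb Ee^{\langle Y\rangle/(4T)}\le3$. By Markov's inequality, $q\,\Delta(a^K,b)=\langle Y\rangle\le4T\log(9/\delta)$ with probability at least $1-\delta/3$. $\square$

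## B Sample Complexity

### B.1 Comparing with the Midpoint

*Proof of Lemma 3.* All expectations are conditional on the features and the sets $\mathcal S_i$. For a nonnegative combination $g$ of the features, let $\psi=(g-b)/(g+b)\in[-1,1]$ and
$$\Gamma(g):=\ell(g)-\ell\Big(\frac{g+b}2\Big)=\sum_{i=1}^m\int_0^T\log(1+\psi)\,dN_i-\frac m2\langle g-b\rangle .\tag{2}$$

**Claim.** $\ \mathbb Ee^{\Gamma(g)}\le\exp\big(m\big[\beta+3\Delta(a^K,b)-\tfrac14\Delta(g,b)\big]\big)$.

*Proof of the claim.* Let $t_{i1},t_{i2},\dots$ be the jump times of $N_i$. The process
$$U_i(t)=\prod_{t_{ij}\le t}\big(1+\psi(\mathcal S_i,t_{ij})\big)\cdot\exp\Big(-\int_0^t(\psi a)(\mathcal S_i,s)\,ds\Big)$$
satisfies $dU_i=U_i(t-)\,\psi\,dM_i$. It is therefore a nonnegative local martingale, and $\mathbb EU_i(T)\le1$. Using independence and the identity $b\psi-\frac{g-b}2=-\frac{(g-b)^2}{2(g+b)}$, we get
$$\frac1m\log\mathbb Ee^{\Gamma(g)}\le\Big\langle a\psi-\frac{g-b}2\Big\rangle=\langle(a-b)\psi\rangle-\frac12\Delta(g,b).\tag{3}$$

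For $x,y\ge0$ and $|\psi|\le1$,
$$(x-y)\psi\le\frac{3(x-y)^2}{x+y}+\frac{y\psi^2}4 .\tag{4}$$
Indeed, if $x>2y$, the first term on the right is at least $x-y$. If $x\le2y$ and $y>0$, use $(x-y)\psi\le(x-y)^2/y+y\psi^2/4$ and $1/y\le3/(x+y)$. The case $x=y=0$ is trivial.

Apply (4) with $x=a^K$ and $y=b$. Since $\langle(a-a^K)\psi\rangle\le\beta$ and $\langle b\psi^2\rangle\le\Delta(g,b)$, we obtain
$$\langle(a-b)\psi\rangle\le\beta+3\Delta(a^K,b)+\tfrac14\Delta(g,b).$$
Together with (3), this proves the claim.

Now let $\mathcal G$ be the set of combinations with all weights in $\{0,\frac1m,\dots,\frac{\lceil mB\rceil}m\}$. Then $|\mathcal G|\le(mB+2)^W$, so $\log(3|\mathcal G|/\delta)\le\lambda W$. By the claim, Markov's inequality and a union bound, with probability at least $1-\delta/3$,
$$\tfrac14\Delta(g,b)\le\beta+3\Delta(a^K,b)+\frac{\lambda W-\Gamma(g)}m\qquad\text{for all }g\in\mathcal G.\tag{5}$$

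Let $\hat a$ be an $\epsilon_\ell$-MLE. Since $(\hat a+b)/2\in\mathcal A$, we have $\Gamma(\hat a)\ge-\epsilon_\ell$. Round the weights of $\hat a$ upward to obtain $g\in\mathcal G$ with $g\ge\hat a$ and $\langle g-\hat a\rangle\le W/m$. As $\psi$ is nondecreasing in $g$, (2) gives
$$\Gamma(g)\ge\Gamma(\hat a)-W/2\ge-\epsilon_\ell-W/2.$$
The derivative of $x\mapsto(x-y)^2/(x+y)$ is $1-4y^2/(x+y)^2\ge-3$, so $\Delta(\hat a,b)\le\Delta(g,b)+3W/m$. Substituting into (5),
$$\Delta(\hat a,b)\le4\beta+12\Delta(a^K,b)+\frac{4\lambda W+4\epsilon_\ell+5W}m .$$
The lemma follows because $\lambda\ge1$. $\square$

### B.2 Passing to a Fresh Set

*Proof of Lemma 4.* Let $d_0=-f$ and $d_j=B\int_0^t\phi_j\,ds-f$ for $1\le j\le W$, so that $|d_j|\le B$. If $g\in\mathcal A$ has weights $\boldsymbol w$, then $e_g=\sum_{j=0}^Wp_jd_j$, where $p_j=w_j/B$ and $p_0=1-\|\boldsymbol w\|_1/B$ form a probability vector. Thus $e_g^2$ is a convex combination of the products $d_jd_l$, and it suffices to bound
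$$D_{jl}(t)=\mathbb E_{\mathcal S}(d_jd_l)(\mathcal S,t)-\frac1m\sum_{i=1}^m(d_jd_l)(\mathcal S_i,t).$$

By Hoeffding's inequality [12], an average of $m$ i.i.d. variables in $[-B^2,B^2]$ falls more than $x$ below its mean with probability at most $e^{-mx^2/(2B^4)}$. So with probability at least $1-\delta/3$, we have $D_{jl}(t)\le B^2\sqrt{2\lambda/m}$ for all $j,l$ and all $t\in\{T/n,2T/n,\dots,T\}$.

Each $D_{jl}$ is Lipschitz in $t$ with constant $4B(a_{\max}+B\kappa/\sigma)$. By the choice of $n$, moving to an arbitrary $t\in[0,T]$ adds at most $4B^2/\sqrt m$. Finally, $\sqrt{2\lambda}+4\le6\sqrt\lambda$. $\square$

### B.3 The Final Bound

*Proof of Theorem 5.* With probability at least $1-\delta$, the conclusions of Lemmas 2, 3 and 4 all hold. For each $\mathcal S$, the functions $\hat a$, $b$, $a^K$ and $a$ have integral at most $B$ over $[0,T]$. Hence $\beta\le2B$, and for any two of these functions Cauchy–Schwarz gives
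$$\Big(\int_0^T|g-h|\,dt\Big)^2\le2B\int_0^T\frac{(g-h)^2}{g+h}\,dt .$$
Since $|\hat f-f|\le\int_0^T|\hat a-b|+\int_0^T|b-a^K|+\beta$, for every $t\le T$ we have
$$\begin{aligned}\frac1m\sum_{i=1}^m\big[\hat f(\mathcal S_i,t)-f(\mathcal S_i,t)\big]^2&\le6B\big[\Delta(\hat a,b)+\Delta(a^K,b)+\beta\big]\\&\le30B\beta+78B\,\Delta(a^K,b)+\frac{54B(\lambda W+\epsilon_\ell)}m,\end{aligned}$$
where the last step is Lemma 3. Lemmas 2 and 4 now give (1). $\square$

*Proof of Corollary 6.* The squared error never exceeds $B^2$, so assume $\epsilon<B^2$. By Lemma 1, the stated bandwidths give $30B\beta\le\epsilon/2$ when $c$ is small. Since $T\ge1$, the other three terms of (1) sum to at most $\epsilon/2$ as soon as
$$W\ge2000\,\frac{B\kappa\rho}\sigma\log\frac9\delta,\qquad m\ge2000\big[\rho(\lambda W+\epsilon_\ell)+\lambda B^2\rho^2\big].\tag{6}$$
The first condition gives $\kappa/\sigma\le W$, so $\lambda=O(\log(2mWBT/\delta))$. It remains to check that the stated $W$ and $m$ meet (6).

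- For the first bandwidth, $B/\sqrt\epsilon=\sqrt{B\rho/T}\le B\rho$. Hence $B\rho/\sigma=O(B^2\rho^2)=O(B^2\rho^{5/2})$.
- For the second bandwidth, $T=\rho\epsilon/B\le B\rho$. Using $x^{4/5}y^{1/5}\le x+y$,
$$B\rho/\sigma=O\big(B\rho^{3/2}+B^2\rho^2(\rho/a_{\min})^{1/4}\big)=O\big(B^2[\rho^{5/2}+(\rho/a_{\min})^{5/4}]\big).$$
- The stated $W$ is at least $B^2\rho^{5/2}$, so $\lambda B^2\rho^2\le\rho\lambda W$. The second condition in (6) therefore asks only for $m=\tilde O(\rho[W+\epsilon_\ell])$.

For the last assertion, apply the result with accuracy $\epsilon/2$ and failure probability $\delta\epsilon/(2B^2)$, which changes only constants and logarithms. By Markov's inequality, with probability at least $1-\delta$ over the features, the conditional probability of failure is at most $\epsilon/(2B^2)$. For such features, the error averaged over the data is at most $\epsilon/2+B^2\cdot\epsilon/(2B^2)=\epsilon$. $\square$
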